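\documentclass[a4paper,10pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{natbib}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ok}{\mathsf{ok}}
\newcommand{\none}{\mathsf{none}}
\newcommand{\two}{\mathsf{two}}

\title{When is a type a hierarchy of beliefs?\\ The case of Bayesian equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Two types with the same hierarchy of beliefs can behave differently in Bayesian equilibrium. We ask whether a richer hierarchy can account for the difference, with finitely many players, states of nature and actions. If regrets have to be small only on average, it can. We construct a compact space of hierarchies which classifies the types of all measurable type spaces by this kind of equilibrium behavior, and each of these hierarchies is a type. If regrets have to be uniformly small, or zero, no countable description suffices. There are a two-player game and an $\varepsilon>0$ with the following feature. Given countably many Borel properties of types, invariant under embeddings of type spaces, there are two common-prior types that agree on all of them, although the first plays an action in a strict equilibrium which, for the second, is not an $\varepsilon$-best reply to any $\varepsilon$-equilibrium. On standard Borel type spaces $\aleph_1$ such properties suffice for any given game. An invariant property that is measurable on every purely measurable type space depends only on the ordinary hierarchy.
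\end{abstract}

\section{Introduction}

The information of a player can be described explicitly, by her hierarchy of beliefs, or implicitly, by a type. \cite{Harsanyi} proposes to work with types and to solve the resulting model by Bayesian equilibrium. \cite{Pinter} examines whether the two descriptions are equivalent through two questions: (1) Can all types be collected into one complete type space? (2) Is every hierarchy of beliefs a type? For a finite parameter space, which is the case considered here, both answers are affirmative by \cite{MZ}.\footnote{For arbitrary measurable parameter spaces \cite{HS98} construct the universal type space and \cite{HS99} give a hierarchy which is not a type, an example that \cite{Pinter} disputes. Nothing below uses the general theorem claimed in the latter paper.}

Equivalence also requires that nothing be lost in passing from a type to its hierarchy. It is well known that something is lost: types with the same hierarchy can carry different correlations, and so have different equilibrium actions. One response is to enrich the hierarchies. \cite{EP} do this for independent rationalizability in two-player games, and \cite{Liu} and \cite{Sadzik} add payoff-irrelevant variables in order to treat equilibrium. This leads to our question: (3) Is there a measurable space of hierarchies, of whatever kind, in which the hierarchy of a type determines its equilibrium behavior?

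To cover hierarchies of every kind, we call a \emph{property} of types a rule that selects a measurable set of types in each type space and is not affected by renaming the types or by passing to a belief-closed subspace. A \emph{language} is a family of properties. The usual constructions, whose hierarchies form a Polish space, give countable languages. The answer to question (3) turns on how the players' errors are measured.

Suppose first that the regrets of the types have to be small on average, the average being taken along the chains of beliefs that start at the given type. Then the answer is affirmative (Theorem \ref{positive}). We define \emph{equilibrium hierarchies} by two coherence conditions. They form a compact metrizable space, and each of them is a type in one compact type space. Two types, from arbitrary measurable type spaces, have the same equilibrium hierarchy if and only if they have the same limit equilibrium actions in all finite games. On standard Borel type spaces the equilibrium hierarchy is given by a countable language. Neither a common prior nor absolute continuity of beliefs is assumed.

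Suppose next that almost every type has to be optimal, exactly or up to $\varepsilon$. Then no countable language is sufficient (Theorem \ref{negative}). One finite two-player game defeats all countable languages. Its payoffs do not depend on the state of nature, and the type spaces used are compact, have continuous beliefs and have a common prior. The failure is not caused by ties: a countable language cannot even tell strict equilibrium actions from actions which are not $\varepsilon$-best replies to any $\varepsilon$-equilibrium. On standard Borel type spaces the number of properties needed is exactly $\aleph_1$. The construction also shows that, with at least two states of nature, being an equilibrium action is not an event in the ordinary universal type space.

\cite{Pinter} ends by asking whether the results of the topological framework carry over to the purely measurable one. For enriched hierarchies they do not. A short argument (Proposition \ref{pure}) shows that a property defined on all measurable type spaces depends only on the ordinary hierarchy. Table \ref{tab} collects the answers.

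\begin{table}[h!]
\begin{equation*}
\begin{array}{l|c|c}
& \text{Purely measurable setting} & \text{Standard Borel setting} \\
\hline
\text{Regret small on average} & \text{no language} & \text{countable} \\
\text{Regret at most } \varepsilon \ (\varepsilon \geq 0) & \text{no language} & \aleph_1
\end{array}
\end{equation*}
\caption{The smallest language that determines the equilibrium actions in all finite games with rational payoffs}
\label{tab}
\end{table}

The intuition behind the negative result is that a strategy of one player can serve as a written proof, which the types of the other player check at three random places. We arrange that the statement to be proved is that a given linear order has an infinite decreasing sequence. The checks form an infinite chain, and an alarm raised anywhere travels back to the first type. So the first type can stay quiet in equilibrium if and only if the order is not a well-order, and countably many invariant Borel properties cannot recognize well-orders.

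Two remarks on scope are in order. The space of equilibrium hierarchies classifies types, but we do not claim that it is a terminal object among type spaces. Also, the negative result needs uncountable type spaces (Remark \ref{countable}).

Section \ref{types} introduces type spaces, languages and equilibria. Section \ref{beliefs} defines the equilibrium hierarchies and states the two theorems, which are proved in Sections \ref{proofpos} and \ref{proofneg}. Section \ref{related} discusses earlier work and the origin of the techniques, and the last section concludes. The descriptive set theory is in the appendices.

\section{The type space}\label{types}

\textit{Notation}: For a measurable space $X$, the set $\Delta(X)$ of probability measures carries the $\sigma$-field generated by the maps $\mu \mapsto \mu(B)$. If $X$ is compact metrizable, it also carries the weak topology. Products carry product $\sigma$-fields, $\delta_x$ is the Dirac measure at $x$, and $\|\cdot\|$ is the Euclidean norm.

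\begin{assumption}
The set of players is $N=\{1,\dots,n\}$ with $n \geq 2$. The parameter space $S$ is finite and nonempty.
\end{assumption}

\begin{definition}
A \emph{type space} $T$ consists of nonempty measurable spaces $T_i$ and measurable maps $f_i : T_i \to \Delta(S \times T_{-i})$, $i \in N$. It is \emph{Borel} if the $T_i$ are standard Borel spaces, and \emph{compact} if they are compact metrizable and the $f_i$ are continuous.
\end{definition}

We write $T_\bullet$ for the disjoint union of the $T_i$, and omit the index of a player when it is clear. A \emph{common prior} is a probability on $S \times \prod_i T_i$ whose conditional distribution given $t_i$ is $f_i(t_i)$, for each $i$.

A \emph{type morphism} $\varphi : T \to T'$ is a family of measurable maps $\varphi_i : T_i \to T'_i$ with $f'_i(\varphi_i(t)) = f_i(t) \circ (id_S,\varphi_{-i})^{-1}$. A \emph{subspace} of $T$ is a family of nonempty measurable sets $B_i \subseteq T_i$ with $f_i(t)(S \times B_{-i})=1$ for all $t \in B_i$. An \emph{embedding} is a type isomorphism onto a subspace. By the Lusin--Souslin theorem, every injective type morphism between Borel type spaces is an embedding.

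The ordinary hierarchies of beliefs form a compact type space $T^\ast$, the \emph{universal type space}. The map that sends each type to its hierarchy is a type morphism into $T^\ast$ \citep{MZ,HS98}.

\begin{definition}\label{property}
Consider either the class of all type spaces or the class of Borel type spaces. A \emph{property} of player $i$'s types on this class assigns to each member $T$ a measurable set $E(T) \subseteq T_i$, in such a way that
\begin{equation}\label{inv}
E(T) = \varphi_i^{-1}(E(T'))
\end{equation}
for every embedding $\varphi : T \to T'$. A \emph{language} is a family of properties. Two types, possibly from different type spaces, \emph{agree} in a language if they have the same properties from it. The language \emph{determines} a feature of types if any two types that agree in it share that feature.
\end{definition}

Suppose that some construction assigns to each type a point of a fixed Polish space, measurably and invariantly under embeddings. The inverse images of a countable base then form a countable language, in which two types agree exactly when they are assigned the same point.

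Definition \ref{property} does not require \eqref{inv} for all type morphisms, since this would identify types with the same ordinary hierarchy by assumption. In the purely measurable setting the identification follows anyway.

\begin{proposition}\label{pure}
A property on the class of all type spaces satisfies \eqref{inv} for every type morphism. Hence it holds for a type if and only if the ordinary hierarchy of that type lies in $E(T^\ast)$.
\end{proposition}

\begin{proof}
Let $\varphi : T \to T'$ be a type morphism. Let $W$ be the disjoint union of uncountably many copies of $T$ and uncountably many copies of $T'$. Define $\psi_j : W_j \to T'_j$ as $\varphi_j$ on the copies of $T$ and as the identity on the copies of $T'$. Call $B \subseteq W_j$ measurable if it is measurable in each copy and, for some measurable $B' \subseteq T'_j$, coincides with $\psi_j^{-1}(B')$ outside countably many copies. These sets form a $\sigma$-field. Each type keeps the belief that it has in its own copy.

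For $A \subseteq S$ and measurable sets $B_l \subseteq W_l$, $l \neq j$, the function $w \mapsto f_j(w)(A \times B_{-j})$ is measurable on each copy. Outside countably many copies it equals $f'_j(\psi_j(w))(A \times B'_{-j})$. So it is measurable, and by the $\pi$--$\lambda$ theorem $W$ is a type space.

Each copy is embedded in $W$, so the trace of $E(W)$ on it is $E(T)$ or $E(T')$. As $E(W)$ is measurable, it coincides with some $\psi_i^{-1}(B')$ on at least one copy of each kind. Therefore $E(T')=B'$ and $E(T)=\varphi_i^{-1}(B')$.
\end{proof}

Next we turn to equilibrium. A \emph{game} $G$ consists of finite action sets $A_i$ and payoffs $u_i : S \times \prod_j A_j \to \mathbb{R}$. A \emph{profile} $\sigma$ on $T$ is a family of measurable maps $\sigma_i : T_i \to \Delta(A_i)$; given the types, the players randomize independently. For $t \in T_i$ and $a \in A_i$, the \emph{regret} $r_\sigma(t,a)$ is the expected payoff of a best reply of $t$ to $\sigma_{-i}$ minus that of $a$. Put
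\begin{equation*}
r_\sigma(t) = \sum_{a \in A_i} \sigma_i(t)(a)\, r_\sigma(t,a) .
\end{equation*}
A \emph{Bayesian equilibrium} of $T$ is a profile with $r_\sigma = 0$ on $T_\bullet$. It is \emph{strict} if each type has a unique best reply.

Only the types that can be reached by chains of beliefs matter to a given type. Define a Markov kernel $Q$ on $T_\bullet$ as follows: from $t \in T_i$, choose $j \neq i$ uniformly and draw $t_j$ according to $f_i(t)$. Let
\begin{equation*}
m_t = \sum_{k \geq 1} 2^{-k} Q^k(t,\cdot) .
\end{equation*}

\begin{definition}\label{equilibrium}
Let $t \in T_i$, $a \in A_i$ and $\varepsilon \geq 0$.
\begin{enumerate}
\item $a$ is an \emph{$\varepsilon$-equilibrium action} of $t$ if, for some profile $\sigma$, we have $r_\sigma(t,a) \leq \varepsilon$ and $r_\sigma \leq \varepsilon$ $m_t$-almost everywhere. For $\varepsilon=0$ we say \emph{equilibrium action}.
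\item The \emph{mean regret} of $a$ at $t$ is
\begin{equation*}
\rho_G(t,a) = \inf_\sigma \Big( r_\sigma(t,a) + \int r_\sigma \, dm_t \Big) .
\end{equation*}
If it is zero, $a$ is a \emph{limit equilibrium action} of $t$.
\end{enumerate}
\end{definition}

These notions are invariant under embeddings, because profiles can be restricted to a subspace and extended from it.

\begin{lemma}\label{subspace}
Every measurable $B \subseteq T_\bullet$ with $m_t(B)=1$ contains a subspace $B'$ with $m_t(B')=1$. If $T$ is Borel, then $B' \cup \{t\}$ is a subspace too.
\end{lemma}

\begin{proof}
Let $B' = \{w \in B : m_w(B)=1\}$. If $m_w(B)=1$, then $Q^k(w,B)=1$ for all $k \geq 1$. Hence $m_{w'}(B)=1$ for $m_w$-almost every $w'$, that is, $m_w(B')=1$. Apply this to $t$ and to each $w \in B'$.
\end{proof}

So an equilibrium action of $t$ is a best reply to a Bayesian equilibrium of a subspace which carries the belief of $t$. The lemma also shows that changing $\sigma$ on an $m_t$-null set has no effect in Definition \ref{equilibrium}.

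\section{The beliefs space}\label{beliefs}

We let every player choose a payoff-irrelevant \emph{message} from the Cantor set $C=\{0,1\}^{\mathbb{N}}$, and form the hierarchies of beliefs about nature and the messages. Let $\Theta_i^0$ be a point, and let
\begin{equation*}
\Theta_i^{k+1} = \Delta \Big( S \times \prod_{j \neq i} (C \times \Theta_j^k) \Big), \qquad \Theta_i = \varprojlim \Theta_i^k ,
\end{equation*}
where the connecting maps take marginals. These spaces are compact metrizable. As in \cite{MZ}, the Kolmogorov extension theorem identifies $\Theta_i$ homeomorphically with $\Delta(S \times \prod_{j \neq i}(C \times \Theta_j))$. Thus
\begin{equation*}
U_i = C \times \Theta_i, \qquad f_i(c,\theta)=\theta
\end{equation*}
defines a compact type space $U$.

A \emph{message profile} $\tau$ on a type space $T$ is a family of measurable maps $\tau_j : T_j \to \Delta(C)$. There is a unique family of measurable maps $\theta^\tau : T_i \to \Theta_i$, $i \in N$, such that
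\begin{equation}\label{recursion}
\theta^\tau(t) \text{ is the law of } \big(s,(c_j,\theta^\tau(t_j))_{j \neq i}\big),
\end{equation}
where $(s,t_{-i})$ is drawn from $f_i(t)$ and then the $c_j$ are drawn independently from the $\tau_j(t_j)$. Indeed, \eqref{recursion} defines the components $\theta^{\tau,k}(t) \in \Theta_i^k$ by recursion on $k$, and they are coherent and measurable. For $t \in T_i$ put
\begin{equation*}
D(t) = \overline{\{\theta^\tau(t) : \tau \text{ is a message profile on } T\}} \subseteq \Theta_i .
\end{equation*}
A closed subset of $\Theta_i$ is determined by its projections to the spaces $\Theta_i^k$. So $D(t)$ lists, order by order, the beliefs about nature and messages that $t$ can approximately be brought to hold.

To say which sets arise in this way we need two operations. If $\kappa$ is a message profile on $U$, then $\theta^\kappa(c,\theta)$ does not depend on $c$; we denote it by $\Phi_\kappa(\theta)$. It is the hierarchy obtained from $\theta$ when every player replaces her message using only her own message and beliefs. Next, fix a homeomorphism $(p_l)_{l \in \mathbb{N}} : C \to C^{\mathbb{N}}$, which reads a message as a sequence of messages. Let $\Pi_l$ be $\Phi_\kappa$ for $\kappa_j(c,\theta)=\delta_{p_l(c)}$.

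\begin{definition}\label{hierarchy}
An \emph{equilibrium hierarchy} of player $i$ is a nonempty closed set $D \subseteq \Theta_i$ such that
\begin{itemize}
\item[(H1)] $\Phi_\kappa(D) \subseteq D$ for every continuous message profile $\kappa$ on $U$;
\item[(H2)] for every sequence $(\theta_l)$ in $D$ there is $\theta \in D$ with $\Pi_l(\theta)=\theta_l$ for all $l$.
\end{itemize}
The \emph{equilibrium beliefs space} $H_i$ is the set of these hierarchies, with the topology of the Hausdorff metric.
\end{definition}

In words, messages can be garbled, and several messages can be sent at once. Our main results are the following two theorems.

\begin{theorem}\label{positive}
The space $H_i$ is compact metrizable, and $D(t) \in H_i$ for every type $t$ of player $i$ in every type space. Moreover:
\begin{enumerate}
\item Every equilibrium hierarchy is a type: each $D \in H_i$ is $D(u)$ for some $u \in U_i$.
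\item The map $t \mapsto D(t)$ is invariant under embeddings and is measurable on every Borel type space. So on Borel type spaces it is given by a countable language.
\item For types $t,t'$ of player $i$ in arbitrary type spaces, the following are equivalent:
\begin{enumerate}
\item $D(t) \subseteq D(t')$;
\item $\rho_G(t',a) \leq \rho_G(t,a)$ for every game $G$ and action $a$;
\item in every game, each limit equilibrium action of $t$ is one of $t'$.
\end{enumerate}
\item $D(t_l) \to D(t)$ if and only if $\rho_G(t_l,a) \to \rho_G(t,a)$ for every $G$ and $a$.
\end{enumerate}
\end{theorem}

In particular, every purely measurable type has the same mean regrets as some type of the compact space $U$. Also, every sequence of types has a subsequence whose mean regrets converge, in all games, to those of a type of $U$.

\begin{theorem}\label{negative}
Consider languages on the class of Borel type spaces.
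\begin{enumerate}
\item There are a game $G^\circ$ and an action $a^\circ$ of player $1$ such that, for every countable language, there are types $t,t'$ of player $1$ which agree in the language and satisfy:
\begin{enumerate}
\item $t$ plays $a^\circ$ in a strict Bayesian equilibrium of its type space;
\item $a^\circ$ is not a $10^{-6}$-equilibrium action of $t'$.
\end{enumerate}
Both types lie in compact type spaces with a common prior, and have positive prior probability. The payoffs of $G^\circ$ are rational, lie in $[-2,0]$ and do not depend on the state of nature. Only players $1$ and $2$ have more than one action.
\item For every game, action $a$ and $\varepsilon \geq 0$, there is a family of at most $\aleph_1$ properties such that a type has all of them if and only if $a$ is an $\varepsilon$-equilibrium action of that type.
\end{enumerate}
\end{theorem}

Because of the gap between (a) and (b), part 1 does not depend on the conventions of Definition \ref{equilibrium}. It applies equally if equilibria are required on the whole type space, or if the action has to be played rather than merely be a best reply.

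\begin{corollary}\label{size}
Let $\varepsilon \geq 0$. On Borel type spaces, the least cardinality of a language that determines the $\varepsilon$-equilibrium actions in all games with rational payoffs is $\aleph_1$. On the class of all type spaces there is no such language.
\end{corollary}

\begin{corollary}\label{event}
If $S$ has at least two points and $0 \leq \varepsilon \leq 10^{-6}$, then the set of types in $T_1^\ast$ for which $a^\circ$ is an $\varepsilon$-equilibrium action of $G^\circ$ is not Borel.
\end{corollary}

\section{The proof of Theorem \ref{positive}}\label{proofpos}

We first show that the sets $D(t)$ are exactly the equilibrium hierarchies. Then we compute mean regrets from $D(t)$, and finally we construct games that separate different hierarchies.

\begin{lemma}\label{composition}
Let $\tau$ be a message profile on $T$ and $\kappa$ one on $U$. Then $\Phi_\kappa \circ \theta^\tau = \theta^{\tau'}$, where
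\begin{equation*}
\tau'_j(t) = \int \kappa_j(c,\theta^\tau(t)) \, \tau_j(t)(dc) .
\end{equation*}
If $\kappa$ is continuous, so is $\Phi_\kappa$.
\end{lemma}

\begin{proof}
Apply \eqref{recursion} in $U$ and then in $T$. It follows that $\Phi_\kappa(\theta^\tau(t))$ is the law of $(s,(c'_j,\Phi_\kappa(\theta^\tau(t_j)))_{j \neq i})$, where $(s,t_{-i})$ is drawn from $f_i(t)$ and the $c'_j$ are drawn independently from the $\tau'_j(t_j)$. Uniqueness in \eqref{recursion} gives the first claim. If $\kappa$ and the $k$th component of $\Phi_\kappa$ are continuous, then the $(k+1)$th component of $\Phi_\kappa(\theta)$ is the image of $\theta$ under a continuous kernel. The second claim follows by induction.
\end{proof}

\begin{lemma}\label{continuity}
If $\tau^l \to \tau$ $m_t$-almost everywhere, then $\theta^{\tau^l}(t) \to \theta^\tau(t)$.
\end{lemma}

\begin{proof}
By Lemma \ref{subspace} the convergence holds everywhere on a subspace $B$ with $m_t(B)=1$. Induction on $k$, using \eqref{recursion} and dominated convergence, gives $\theta^{\tau^l,k}(w) \to \theta^{\tau,k}(w)$ for all $w \in B \cup \{t\}$.
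\end{proof}

\begin{lemma}\label{simple}
Let $X$ be standard Borel and $Z$ compact metrizable. There is a countable set of Borel maps $X \to Z$ such that, for every finite measure on $X$, each Borel map $X \to Z$ is an almost everywhere limit of a sequence from this set.
\end{lemma}

\begin{proof}
Take the maps with finitely many values, all in a fixed countable dense subset of $Z$, whose level sets lie in a fixed countable generating algebra of $X$. For every finite measure they are dense for convergence in measure.
\end{proof}

By Lemma \ref{continuity}, each of the following classes of message profiles yields a dense subset of $D(t)$.
\begin{itemize}
\item[(i)] The profiles that use only a finite set $M \subseteq C$ of messages. To see this, replace the late coordinates of a message by zeros.
\item[(ii)] If $T=U$, the continuous profiles. A measurable map into the simplex $\Delta(M)$ is an almost everywhere limit of continuous ones.
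\item[(iii)] If $T$ is Borel, a countable class that does not depend on $t$, by Lemma \ref{simple}.
\end{itemize}

\begin{proposition}\label{realization}
$H_i$ is compact, it contains every $D(t)$, and $H_i = \{D(u) : u \in U_i\}$.
\end{proposition}

\begin{proof}
Let $\Pi=(\Pi_l)_l : \Theta_i \to \Theta_i^{\mathbb{N}}$, a continuous map. Condition (H2) says that $D^{\mathbb{N}} \subseteq \Pi(D)$. The sets $\Phi_\kappa(D)$ for continuous $\kappa$, $\Pi(D)$ and $D^{\mathbb{N}}$ depend continuously on $D$, and inclusion is a closed relation. So $H_i$ is closed in the compact space of nonempty closed subsets of $\Theta_i$.

The set $D(t)$ satisfies (H1) by Lemma \ref{composition}. Given message profiles $\tau^l$, $l \in \mathbb{N}$, let $\tau_j(w)$ be the product of the measures $\tau^l_j(w)$, transferred from $C^{\mathbb{N}}$ to $C$. Lemma \ref{composition} gives $\Pi_l(\theta^\tau(t))=\theta^{\tau^l}(t)$. Thus the compact set $\Pi(D(t))$ contains a dense subset of $D(t)^{\mathbb{N}}$, and (H2) follows.

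Finally, let $D \in H_i$. Apply (H2) to a dense sequence in $D$ to get $\theta \in D$, and let $u=(c,\theta)$ with any $c$. By (ii) and (H1), $D(u) \subseteq D$. On the other hand, $D(u)$ is closed and contains every $\Pi_l(\theta)$, so $D(u)=D$.
\end{proof}

\begin{proposition}\label{formula}
For every game $G$ and $a \in A_i$ there is a continuous function $F : \Theta_i \to \mathbb{R}$ such that $\rho_G(t,a) = \min_{D(t)} F$ for every type $t$ of player $i$.
\end{proposition}

\begin{proof}
Fix continuous surjections $\alpha_j : C \to A_j$, and let $\sigma^\ast$ be the profile on $U$ in which $(c,\theta) \in U_j$ plays $\alpha_j(c)$. For $u=(c,\theta) \in U_i$ put
\begin{equation*}
F(\theta) = r_{\sigma^\ast}(u,a) + \int r_{\sigma^\ast} \, dm_u .
\end{equation*}
This does not depend on $c$. It is continuous, since the regrets and the kernel $Q$ are continuous on $U$.

A message profile $\tau$ on $T$ gives the profile $\sigma_j(w)=\tau_j(w) \circ \alpha_j^{-1}$, and every profile arises in this way. By \eqref{recursion}, a type $w$ under $\sigma$ and a type $(c,\theta^\tau(w))$ under $\sigma^\ast$ have the same belief about the state and the opponents' actions. So they have the same regret for each action. Again by \eqref{recursion}, if $u=(c,\theta^\tau(t))$, then $m_u$ is the law of $(c',\theta^\tau(w))$, where $w$ is drawn from $m_t$ and $c'$ from $\tau(w)$. Hence
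\begin{equation*}
F(\theta^\tau(t)) = r_\sigma(t,a) + \int r_\sigma \, dm_t .
\end{equation*}
Take the infimum over $\tau$.
\end{proof}

We use the quadratic scoring rule both here and in the next section. If $y$ has distribution $p$ on a finite set and $b$ is a probability vector, then
\begin{equation}\label{score}
\mathbb{E}\|b-\delta_y\|^2 = \|b-p\|^2 + 1 - \|p\|^2 .
\end{equation}

\begin{proposition}\label{separation}
If $D(t) \not\subseteq D(t')$, then there is a game with rational payoffs in which some equilibrium action of $t$ is not a limit equilibrium action of $t'$.
\end{proposition}

\begin{proof}
Fix metrics on $S$ and $C$. Let $d_0=0$, and let $d_l$ be the Kantorovich metric on $\Theta_j^l$ for the sum of the metrics on the factors of $S \times \prod_{h \neq j}(C \times \Theta_h^{l-1})$. By (i) there is a message profile $\tau$, with messages in a finite set $M$, such that $\theta^\tau(t) \notin D(t')$. As $D(t')$ is compact, for some $k$ the point $\theta^{\tau,k}(t)$ has distance $\beta>0$ from the projection of $D(t')$ to $\Theta_i^k$. Choose $\eta>0$ with $2(2n)^k \eta < \beta$.

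We define finite sets of reports $R_j^l \subseteq \Theta_j^l$, starting with $R_j^0=\Theta_j^0$. Given the sets $R_h^{l-1}$, put
\begin{equation*}
Y_j^l = S \times \prod_{h \neq j}(M \times R_h^{l-1}) .
\end{equation*}
This set is finite, so there is a positive integer $\gamma_l$ with $d_l(b,b') \leq \gamma_l\|b-b'\|$ on each simplex $\Delta(Y_j^l) \subseteq \Theta_j^l$. Let $R_j^l$ be a finite set of rational points that is $\eta/\gamma_l$-dense in this simplex for the Euclidean norm.

An action of player $j$ is a tuple $(c_j,b_j^1,\dots,b_j^k) \in M \times \prod_{l=1}^k R_j^l$. Her payoff is
\begin{equation*}
-\sum_{l=1}^k \gamma_l^2 \, \|b_j^l - \delta_{y_j^l}\|^2, \qquad y_j^l = \big(s,(c_h,b_h^{l-1})_{h \neq j}\big),
\end{equation*}
where $b_h^0$ is the point of $R_h^0$.

Let $\sigma$ be any profile on any type space, and let $\nu$ be the message profile given by its marginals on $M$. For a type $w$ of player $j$, let $p^l(w)$ be the distribution that $w$ assigns to $y_j^l$. For an action $a=(c,b^1,\dots,b^k)$, identity \eqref{score} gives
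\begin{equation*}
\gamma_l^2\|b^l-p^l(w)\|^2 \leq \eta^2 + r_\sigma(w,a) .
\end{equation*}
Put $e_l(w,a)=d_l(b^l,\theta^{\nu,l}(w))$, and let $e_l(w)$ be its average under $\sigma(w)$, with $e_0=0$. Drawing the state, the opponents' types and their actions couples $p^l(w)$ with $\theta^{\nu,l}(w)$. Therefore
\begin{equation*}
e_l(w,a) \leq \eta + \sqrt{r_\sigma(w,a)} + (n-1)\int e_{l-1} \, dQ(w,\cdot) .
\end{equation*}
Iterate this inequality, using Jensen's inequality and $Q^l(w,\cdot) \leq 2^l m_w$. We get
\begin{equation}\label{error}
d_k(b^k,\theta^{\nu,k}(w)) \leq (2n)^k \bigg( \eta + \Big( r_\sigma(w,a) + \int r_\sigma \, dm_w \Big)^{1/2} \bigg) .
\end{equation}

In the type space of $t$, let the messages follow $\tau$. For $l=1,\dots,k$ in turn, let each type choose the first optimal report $b^l$ in a fixed ordering of $R_j^l$. This is a measurable profile, and it is a Bayesian equilibrium because a player's message does not affect her own payoff. Let $a=(c,b^1,\dots,b^k)$ be an action that $t$ plays in it. By \eqref{error}, $b^k$ is within $(2n)^k\eta$ of $\theta^{\tau,k}(t)$. If $\rho_G(t',a)$ were zero, then \eqref{error} would also put $b^k$ within $(2n)^k\eta$ of the projection of $D(t')$. This contradicts the choice of $\eta$.
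\end{proof}

\begin{proof}[The proof of Theorem \ref{positive}]
The first assertions and part 1 are Proposition \ref{realization}.

Message profiles can be restricted to a subspace and extended from it, so $D$ is invariant under embeddings. On a Borel type space, (iii) shows that the distance from any fixed $\theta$ to $D(t)$ is an infimum of countably many Borel functions of $t$. These distances generate the Borel $\sigma$-field of $H_i$, which gives part 2.

In part 3, (a) implies (b) by Proposition \ref{formula}, (b) implies (c) by definition, and (c) implies (a) by Proposition \ref{separation}.

The functions $D \mapsto \min_D F$ of Proposition \ref{formula} are continuous on $H_i$. By parts 1 and 3 they separate its points. Since $H_i$ is compact they generate its topology, and this is part 4.
\end{proof}

\begin{remark}\label{countable}
In a countable type space with all sets measurable, every sequence of profiles has a pointwise convergent subsequence. By dominated convergence, limit equilibrium actions are then equilibrium actions. So among such type spaces $D$ classifies exact equilibrium behavior.
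\end{remark}

\begin{example}
Let all types be certain of one state of nature, so that all types of a player have the same ordinary hierarchy. Players $1$ and $2$ each have two types $x$ and $y$, and each of these is certain that the other player has the type of the same name. A third type $t$ of player $1$ gives probability $1/2$ to each type of player $2$. Any further player has one type. If $x$ and $y$ send different messages, then $t$ is uncertain about the beliefs of player $2$.

Let $t'$ be player $1$'s type in the space where every player has one type. Every element of $D(t')$ has a Dirac marginal on $\Theta_2$, so $D(t) \not\subseteq D(t')$. Propositions \ref{pure} and \ref{separation} now give the upper left entry of Table \ref{tab}.
\end{example}

\section{The proof of Theorem \ref{negative}}\label{proofneg}

Part 2 is proved in Appendix \ref{appB}. For part 1 we assign a type space to each linear order on $\mathbb{N}$, in such a way that isomorphic orders give isomorphic type spaces, and equilibrium in one game recognizes the well-orders. Let $\mathrm{LO} \subseteq \{0,1\}^{\mathbb{N} \times \mathbb{N}}$ be the compact space of linear orders on $\mathbb{N}$. We need the following classical fact, whose proof is recalled in Appendix \ref{appA}.

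\begin{lemma}\label{wellorder}
Given countably many isomorphism-invariant Borel subsets of $\mathrm{LO}$, there are a well-order and a non-well-order which belong to exactly the same ones.
\end{lemma}

\textit{The test.} Let $V$ be the set of nonempty finite sequences of natural numbers. Let $K=\{-1,1\}^V$, a compact group under coordinatewise multiplication, with the uniform product measure. For $L \in \mathrm{LO}$ define $P_L : K \to K$ by
\begin{equation*}
(P_L x)(v) =
\begin{cases}
x(v^-) & \text{if $v$ has length at least $2$ and is strictly $L$-decreasing}, \\
1 & \text{otherwise},
\end{cases}
\end{equation*}
where $v^-$ is $v$ without its last term. Below, random $x$ and $y$ are always independent and uniform in $K$.

\begin{lemma}\label{test}
Let $g_k : K \to \{-1,1\}$, $k \in \mathbb{N}$, be measurable, and suppose that
\begin{equation}\label{pass}
\mathbb{E}\big[ g_k(x)\, g_{k+1}(y)\, g_{k+1}(y \cdot P_L x) \big] \geq 0.9 \qquad \text{for all } k .
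\end{equation}
If $L$ is a well-order, then $\mathbb{E}\, g_k \geq 0.9$ for all $k$.
\end{lemma}

\begin{proof}
The functions $\chi_J(x)=\prod_{v \in J} x(v)$, for finite $J \subseteq V$, form an orthonormal basis of $L^2(K)$. Write $\hat g(J)=\mathbb{E}[g\chi_J]$. We have $\chi_J \circ P_L = \chi_{J^\ast}$, where $J^\ast$ is the set of $v \in V$ that have an odd number of strictly $L$-decreasing one-term extensions in $J$.

By Parseval's identity, $\mathbb{E}[g(y)g(yz)] = \sum_J \hat g(J)^2 \chi_J(z)$ for every $z \in K$. So the left side of \eqref{pass} equals
\begin{equation}\label{fourier}
\sum_J \hat g_{k+1}(J)^2 \, \hat g_k(J^\ast) .
\end{equation}
This is a weighted average of coefficients of $g_k$. Hence for each $k$ there is a set $J_k$ with $\hat g_k(J_k) \geq 0.9$. The squares of the other coefficients of $g_k$ sum to at most $0.19$. If $J_{k+1}^\ast \neq J_k$, then \eqref{fourier} is at most $\sqrt{0.19}+0.19<0.9$. Therefore $J_{k+1}^\ast=J_k$ for all $k$.

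Consequently every member of $J_k$ has a strictly $L$-decreasing one-term extension in $J_{k+1}$. If some $J_k$ were nonempty, successive extensions would give an infinite $L$-decreasing sequence. So every $J_k$ is empty, and $\mathbb{E}\, g_k=\hat g_k(\emptyset) \geq 0.9$.
\end{proof}

\textit{The type space $T^L$.} All types are certain of one fixed state of nature. Let $\bar{\mathbb{N}}=\mathbb{N} \cup \{\infty\}$ be the one-point compactification, with $\infty \pm 1=\infty$. Player $1$ has a \emph{supervisor} type $o_k$ for each $k \in \bar{\mathbb{N}}$, and a \emph{sign} type $(k,z)$ for each $k \in \bar{\mathbb{N}}$ and $z \in K$. The types of player $2$ are the \emph{checkers} $(k,x,y) \in \bar{\mathbb{N}} \times K \times K$. We call $k$ the \emph{level} of a type. The beliefs are as follows.
\begin{itemize}
\item The checker $(k,x,y)$ gives probability $4/11$ to each of $o_k$ and $o_{k+1}$, and probability $1/11$ to each of
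\begin{equation*}
(k,x), \qquad (k+1,y), \qquad (k+1,y \cdot P_L x) .
\end{equation*}
These five types, counted with multiplicity, are its \emph{neighbors}.
\item For $k \geq 1$, the supervisor $o_k$ expects a uniformly distributed checker of level $k-1$ with probability $2/3$, and one of level $k$ with probability $1/3$. The supervisor $o_0$ expects a uniformly distributed checker of level $0$.
\item For $k \geq 1$, the sign type $(k,z)$ expects the checkers
\begin{equation*}
(k,z,y), \qquad (k-1,x,z), \qquad (k-1,x,z \cdot P_L x)
\end{equation*}
with probabilities $1/5$, $2/5$ and $2/5$, where $x$ and $y$ are uniform. The type $(0,z)$ expects $(0,z,y)$ with $y$ uniform.
\end{itemize}
These beliefs come from a common prior. Draw $k \in \mathbb{N}$ with probability $2^{-k-1}$, then a uniform checker of level $k$, and then a type of player $1$ according to the belief of that checker. Since $(x,y \cdot P_L x)$ is uniform on $K \times K$, Bayes' rule gives the stated beliefs of player $1$. The type $o_0$ has prior probability $2/11$. Any further player has one type, whose belief is the prior, one action, and payoff zero. The type sets are compact and do not depend on $L$, and the beliefs are jointly continuous in $L$ and the type.

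\medskip

\textit{The game $G^\circ$.} Each action carries a label, and each action is itself a forecast of the opponent's label. The labels of player $1$ are $\ok,+,-,\bot$, and those of player $2$ are $\none,\two,\bot$. The label $\bot$ is the alarm. To each other label $\ell$ we attach a distribution $q(\ell)$ of the opponent's label, with coordinates in the order just given:
\begin{gather*}
q(\ok)=(\tfrac14,\tfrac34,0), \qquad q(+)=(\tfrac12,\tfrac12,0), \qquad q(-)=(0,1,0), \\
q(\none)=(\tfrac{8}{11},\tfrac{3}{11},0,0), \qquad q(\two)=(\tfrac{8}{11},\tfrac{1}{11},\tfrac{2}{11},0) .
\end{gather*}
For each player these vectors are more than $1/4$ apart.

Let $\eta=10^{-3}$. For $j=1,2$, let $A_j$ be a finite $\eta$-dense set of rational distributions of the opponent's label, containing $\delta_\bot$ and player $j$'s vectors $q(\ell)$. The action $q(\ell)$ carries the label $\ell$, and all other actions carry $\bot$. A player who plays $a$ against an action with label $\ell'$ receives $-\|a-\delta_{\ell'}\|^2$. We put $a^\circ=q(\ok)$.

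\begin{proposition}\label{yes}
If $L$ is not a well-order, then $o_0$ plays $a^\circ$ in a strict Bayesian equilibrium of $T^L$.
\end{proposition}

\begin{proof}
Take an infinite strictly $L$-decreasing sequence, and let $v_k \in V$ consist of its first $k+1$ terms. At finite levels, let the supervisors play $q(\ok)$, and let $(k,z)$ play $q(+)$ or $q(-)$ according to the sign $z(v_k)$. The three sign neighbors of the checker $(k,x,y)$ then have the signs
\begin{equation*}
x(v_k), \qquad y(v_{k+1}), \qquad x(v_k)\,y(v_{k+1}) .
\end{equation*}
Either none or two of these are negative. Let the checker play $q(\none)$ or $q(\two)$ accordingly. At level $\infty$ let all types play $\delta_\bot$.

For a uniform checker of a finite level, the triple of signs is uniform on the four triples with product $1$. So a supervisor gives probability $3/4$ to the label $\two$. A sign type, in any of the three positions, regards the two triples compatible with its own sign as equally likely. It gives $\two$ probability $1/2$ if its sign is positive, and probability $1$ otherwise. The forecasts of the checkers and of the types of level $\infty$ are also correct. Thus every type plays exactly its distribution of the opponent's label. By \eqref{score} this is its unique best reply.
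\end{proof}

\begin{proposition}\label{no}
If $L$ is a well-order, then $a^\circ$ is not an $\eta^2$-equilibrium action of $o_0$ in $T^L$.
\end{proposition}

\begin{proof}
Suppose that a profile $\sigma$ witnesses the contrary. Let $p_w$ be the distribution that type $w$ assigns to the opponent's label. By \eqref{score} and the density of the action sets,
\begin{equation}\label{close}
\|a-p_w\|^2 \leq r_\sigma(w,a)+\eta^2 .
\end{equation}
In particular,
\begin{equation}\label{root}
\|q(\ok)-p_{o_0}\| \leq 2\eta .
\end{equation}

Call $w$ \emph{good} if $r_\sigma(w) \leq \eta^2$. The measure $m_{o_0}$ has an atom at each supervisor of finite level. Its null sets are null for the uniform distributions on the checkers and on the sign types of each finite level. So at each finite level almost every checker is good and has five good neighbors.

Call $w$ \emph{calm} if it is good and uses the label $\bot$ with probability at most $1/2$. For a good type the mean of $\|a-p_w\|^2$ under $\sigma(w)$ is at most $2\eta^2$, by \eqref{close}. So a calm type has a label $\ell(w) \neq \bot$ with
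\begin{equation}\label{calm}
\|q(\ell(w))-p_w\| \leq 2\eta, \qquad \text{and hence} \qquad p_w(\bot) \leq 2\eta .
\end{equation}
The player's other vectors $q(\ell)$ are at distance at least $1/5$ from $p_w$. Thus $\ell(w)$ is unique, and $w$ uses labels other than $\ell(w)$ and $\bot$ with probability at most $50\eta^2 \leq \eta$.

\emph{Step 1: one checker.} Let $c$ be a calm checker whose neighbors are good. By \eqref{calm} each neighbor uses $\bot$ with probability at most $22\eta$, so each neighbor is calm. Let $p'$ be the distribution that $c$ would face if each neighbor $w$ used $\ell(w)$ with certainty. In each coordinate, $p'$ differs from $p_c$ by at most $p_c(\bot)+\eta \leq 3\eta$. So it differs from $q(\ell(c))$ by at most $5\eta<1/11$. The coordinates of both vectors are multiples of $1/11$, hence $p'=q(\ell(c))$.

The only way to obtain $8$ as a sum of some of the weights $4,4,1,1,1$ is $4+4$. Therefore the two supervisors have $\ell(w)=\ok$, and the three sign neighbors have $\ell(w) \in \{+,-\}$. The number of minus signs is zero if $\ell(c)=\none$, and two if $\ell(c)=\two$.

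\emph{Step 2: all levels.} Call level $k$ \emph{quiet} if a uniform checker of that level uses $\bot$ with probability at most $6\eta$. Level $0$ is quiet by \eqref{root}. If level $k$ is quiet, then by Markov's inequality a fraction at least $1-12\eta$ of its checkers are calm and have good neighbors. By Step 1, $o_{k+1}$ is calm. This supervisor gives weight $1/3$ to level $k+1$, so \eqref{calm} shows that level $k+1$ is quiet. Hence every finite level is quiet.

\emph{Step 3: the contradiction.} Let $g_k(z)=-1$ if $(k,z)$ is calm and $\ell(k,z)=-$, and let $g_k(z)=1$ otherwise. These functions are measurable. By Steps 1 and 2, the product in \eqref{pass} equals $1$ with probability at least $1-12\eta$. So \eqref{pass} holds, and Lemma \ref{test} shows that each $g_k$ is negative with probability at most $0.05$.

Thus a fraction at least $1-12\eta-0.15$ of the checkers of level $0$ are calm, have good neighbors, and have no neighbor with a minus sign. These checkers have $\ell(c)=\none$, and they use $\two$ with probability at most $\eta$. It follows that $p_{o_0}(\two) \leq 0.15+13\eta$. But \eqref{root} gives $p_{o_0}(\two) \geq 3/4-2\eta$.
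\end{proof}

\begin{proof}[The proof of part 1 of Theorem \ref{negative}]
Let $W$ be the type space whose types are the pairs $(L,w)$, where $(L,w)$ is certain of $L$ and otherwise has the belief of $w$ in $T^L$. It is Borel, and each $T^L$ is embedded in it. So for every property $E$ the set
\begin{equation*}
X_E = \{L : o_0 \in E(T^L)\} = \{L : (L,o_0) \in E(W)\}
\end{equation*}
is Borel in $\mathrm{LO}$.

An isomorphism from $L$ to $L'$ permutes $V$ term by term. It thereby induces a measure-preserving automorphism $\xi$ of the group $K$ with $\xi \circ P_L=P_{L'} \circ \xi$. Applying $\xi$ to the $K$-coordinates of the types gives a type isomorphism from $T^L$ to $T^{L'}$ that fixes $o_0$. Hence $X_E$ is isomorphism-invariant.

Given a countable language, apply Lemma \ref{wellorder} to its sets $X_E$. We obtain a non-well-order $L$ and a well-order $L'$ such that $o_0$ in $T^L$ and $o_0$ in $T^{L'}$ agree in the language. Propositions \ref{yes} and \ref{no} finish the proof.
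\end{proof}

\begin{remark}
In Proposition \ref{yes} every deviation loses at least the smallest squared distance between two distinct actions of a player. Changing all payoffs by at most $\zeta$ changes each payoff difference by at most $2\zeta$. So (a), and (b) with $10^{-6}/2$ in place of $10^{-6}$, hold for all games in a neighborhood of $G^\circ$.
\end{remark}

\begin{proof}[The proof of Corollary \ref{size}]
There are countably many games with rational payoffs, up to the names of the actions, so $\aleph_1$ properties suffice by part 2. Multiply the payoffs of $G^\circ$ by a positive integer that is at least $10^6\varepsilon$. Part 1 then shows that no countable language suffices. In particular the ordinary hierarchies do not, and Proposition \ref{pure} gives the last assertion.
\end{proof}

\begin{proof}[The proof of Corollary \ref{event}]
Take $W$ as above and Borel injections $e_j : W_j \to \Delta(S)$. Change the beliefs so that type $w$ thinks that the state has distribution $e_j(w)$, independently of the opponents' types. This changes neither the measures $m_w$ nor the regrets in $G^\circ$. Distinct types now have distinct first order beliefs, so the morphism into $T^\ast$ is an embedding. The hierarchy of $(L,o_0)$ is a Borel function of $L$. It lies in the set in question if and only if $L$ is not a well-order. By Lemma \ref{wellorder} the set of such $L$ is not Borel.
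\end{proof}

\section{Related papers}\label{related}

For rationalizability, versions of question (3) have affirmative answers. Ordinary hierarchies characterize interim correlated rationalizability \citep{DFM06,DFM07}, and \cite{GV} identify the coarsest recursive description for that concept in a fixed game. Hierarchies of beliefs over conditional beliefs characterize independent rationalizability with two players \citep{EP}. Theorem \ref{negative} shows that no countable measurable enrichment does the same for Bayesian equilibrium, already with two players and no uncertainty about payoffs.

The closest predecessor of Theorem \ref{positive} is \cite{Sadzik}, who describes equilibrium behavior by hierarchies of beliefs over additional payoff-irrelevant signals. \cite{Liu} similarly represents redundant types by enlarging the parameter space. The idea of adding messages is theirs. What we add is that the closure of the set of attainable hierarchies is measurable on Borel type spaces, is characterized by (H1) and (H2), ranges over a compact space, and corresponds exactly to limit equilibrium in finite games. Theorem \ref{negative} shows that what the closure discards cannot be restored by countably many Borel properties.

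Part 3 of Theorem \ref{positive} is an interim and approximate relative of the comparison of information structures in \cite{Gossner}. The reporting game of Proposition \ref{separation} adapts the one in \cite{DFM06}. Describing an object by the closed set of statistics of its labelings, and realizing a limit by sending countably many labels at once, is a method from the limit theory of group actions and graphs \citep{AE,HLS,KLS}. Our topology is one of convergence game by game, so its compactness does not conflict with the non-compactness found by \cite{GPR}, whose distance is uniform over zero-sum games.

\cite{Simon}, \cite{Hellman} and \cite{ST} show that measurable exact or approximate equilibria may fail to exist. \cite{FM} show that an equilibrium of a subspace may fail to extend to a larger type space. Theorem \ref{negative} concerns a different obstacle, the description of the actions that equilibrium allows to a given type.

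The test in Lemma \ref{test} is a variant of the linearity test of \cite{BLR}. Its Fourier analysis follows \cite{BCHKS} and \cite{Hastad}. The chain of supervisors uses the contagion idea of \cite{Rubinstein}. Lemma \ref{wellorder} is a form of the undefinability of well-orders \citep{LE}. Coding ill-foundedness into measure-theoretic objects, in order to rule out a Borel classification, has a precedent in \cite{FRW}.

\section{Conclusion}

With finitely many players and states, and for finite games, types and equilibrium hierarchies are interchangeable as long as regrets are measured on average. Every type has such a hierarchy, every such hierarchy is a type, and the hierarchy records exactly the limit equilibrium behavior. For exact equilibrium and for uniform $\varepsilon$-equilibrium, no countable family of invariant Borel properties can take the place of the types.

The game $G^\circ$ was built for this purpose. We do not know which finite games have equilibrium actions that some countable language determines.

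\appendix

\section{The proof of Lemma \ref{wellorder}}\label{appA}

We use two results from \cite{Kechris}. By the Lopez-Escobar theorem (Theorem 16.8 there), an isomorphism-invariant Borel set of structures on $\mathbb{N}$ is the set of models on $\mathbb{N}$ of a sentence of $L_{\omega_1\omega}$. By the boundedness theorem (Section 31.A there), the order types in a Borel set of well-orders are bounded below $\omega_1$.

Let the sentences $\phi_l$ define the given sets. They have countably many subformulas, each with finitely many free variables. Choose Skolem functions on $(\omega_1,<)$ for these subformulas and their negations. The infinite countable ordinals that are closed under these countably many functions are unbounded in $\omega_1$. By induction on subformulas, each of them satisfies the same sentences $\phi_l$ as $\omega_1$.

Let $X$ be the Borel set of orders in $\mathrm{LO}$ that satisfy the same sentences $\phi_l$ as $\omega_1$. It contains well-orders of unbounded order types. By the boundedness theorem it also contains a non-well-order. \qed

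\section{The proof of part 2 of Theorem \ref{negative}}\label{appB}

Every Borel type space $T$ can be embedded in $U$. Indeed, take Borel injections $e_j : T_j \to C$ and let $\tau_j(t)=\delta_{e_j(t)}$. By \eqref{recursion}, $t \mapsto (e_j(t),\theta^\tau(t))$ is an injective type morphism.

For $u,u' \in U_i$ write $u \sim u'$ if some subspace containing $u$ has an embedding into $U$ that sends $u$ to $u'$. This is an equivalence relation, since the intersection of two subspaces with a common type is a subspace. Let $Z \subseteq U_i$ be Borel and $\sim$-invariant. Then $E_Z(T)=\varphi_i^{-1}(Z)$ does not depend on the choice of the embedding $\varphi : T \to U$, and it defines a property.

Let $X$ be the set of $u \in U_i$ for which $a$ is an $\varepsilon$-equilibrium action. It is $\sim$-invariant. It suffices to write $X$ as an intersection of at most $\aleph_1$ invariant Borel sets.

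We first show that $X$ and $\sim$ are analytic. Let $z \in \mathbb{N}^{\mathbb{N}}$ code, for each player, a sequence from the countable set of Lemma \ref{simple}. Take the limit of the sequence where it exists, and a fixed value elsewhere. In this way we get profiles $\sigma^z$ on $U$, and maps $\varphi^z$ sending each $U_j$ to itself, which are jointly Borel in $z$ and the type. For any finite measure on $U_\bullet$, every Borel profile or map of this kind agrees almost everywhere with one of them.

Now $u \in X$ if and only if, for some $z$, we have $r_{\sigma^z}(u,a) \leq \varepsilon$ and $r_{\sigma^z} \leq \varepsilon$ $m_u$-almost everywhere. This condition is Borel in $(u,z)$, because integrating a bounded Borel function against a Borel kernel gives a Borel function. So $X$ is analytic.

We claim that $u \sim u'$ if and only if there are $z,z'$ such that $\varphi^z(u)=u'$ and, for $(\delta_u+m_u)$-almost every $w$,
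\begin{equation}\label{code}
\varphi^{z'}(\varphi^z(w))=w, \qquad f(\varphi^z(w))=f(w) \circ (id_S,\varphi^z)^{-1} .
\end{equation}
If this holds, then by Lemma \ref{subspace} the equations \eqref{code} hold on a subspace containing $u$. On it $\varphi^z$ is an injective type morphism, hence an embedding. Conversely, let $\varphi$ witness $u \sim u'$. Choose $\varphi^z$ equal to $\varphi$ almost everywhere for $\delta_u+m_u$, and $\varphi^{z'}$ equal to $\varphi^{-1}$ almost everywhere for the image of this measure under $\varphi$. Lemma \ref{subspace} shows that \eqref{code} holds almost everywhere. This proves the claim. The condition is Borel in $(u,u',z,z')$, so $\sim$ is analytic.

The complement of $X$ is coanalytic, so it is a union of Borel sets $Y_\alpha$, $\alpha<\omega_1$ \citep{Kechris}. The saturation $[Y_\alpha]$ under $\sim$ is analytic and disjoint from $X$. Put $X_0=X$. Given an invariant analytic set $X_l$ disjoint from $[Y_\alpha]$, Lusin's separation theorem gives a Borel set $B_l \supseteq X_l$ disjoint from $[Y_\alpha]$. Then $X_{l+1}=[B_l]$ is again invariant, analytic and disjoint from $[Y_\alpha]$. The set
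\begin{equation*}
Z_\alpha=\bigcup_l B_l=\bigcup_l X_l
\end{equation*}
is Borel and invariant, contains $X$ and misses $Y_\alpha$. Hence $X=\bigcap_{\alpha<\omega_1} Z_\alpha$. \qed

\end{document}
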